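\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\lh}{\widehat{\ell}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Reg}{Regret}

\begin{document}

\title{Tracking a Small Set of Experts While Paying Once per Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freund's problem asks for an efficient learner that competes with every sequence of experts that switches $k$ times in $T$ rounds within an unknown pool of $m$ out of $n$ experts. Since the work of Bousquet and Warmuth (2002), efficient algorithms that exploit the pool have paid twice for the switching times, so their bounds can be twice the minimax regret. In this paper, we show that the second payment is unnecessary. We give an algorithm that uses $O(n)$ time per round and whose regret under the mix loss exceeds the exact minimax value by $O(\sqrt{km\ln(en/m)})$, which is independent of $T$. The ratio of its regret to the minimax value tends to one as $T/\ln n\to\infty$, uniformly in $k$ and $m$. A second version needs no knowledge of $T$, $k$ or $m$, and attains the optimal leading constant whenever $T/k$ or $m$ grows. Both results follow from a bound on the regret against each expert over arbitrary unions of intervals.
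\end{abstract}

\section{Introduction}
Prediction with expert advice is a basic model of learning from a data stream \citep{CL06}. In round $t$, the learner chooses a distribution $p_t$ over $n$ experts. An adversary then reveals a vector $\ell_t\in(-\infty,+\infty]^n$ with at least one finite entry, and the learner incurs the \emph{mix loss}
\[
\lh_t=-\ln\sum_{i=1}^n p_{t,i}\,e^{-\ell_{t,i}} .
\]
This protocol covers sequential probability assignment and investment. Moreover, a regret bound for it, divided by $\eta$, holds for every $\eta$-mixable loss, including every $\eta$-exp-concave loss \citep{Vovk98}. The regret against a sequence of experts is
\[
\Reg(i_1,\ldots,i_T)=\sum_{t=1}^T\big(\lh_t-\ell_{t,i_t}\big).
\]

Changing environments often return to earlier states, so that a few experts take turns at being the best. Let $\cC(T,k,m)$ be the set of sequences in $[n]^T$ with at most $k$ switches and at most $m$ distinct experts. We write $K=k+1$ and assume throughout that $2\le m\le\min\{n,K\}$ and $K\le T$, which excludes only static or redundant cases. The minimax regret against this class is
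\begin{equation}\label{eq:minimax}
R^*=R^*(T,k,m)=\ln|\cC(T,k,m)|=m\ln\frac nm+k\ln\frac Tk+k\ln m+O(k).
\end{equation}
The three terms pay for the pool, the switching times, and the expert chosen at each switch. The value $R^*$ is attained by a Bayesian mixture over exponentially many sequences. Freund asked for an efficient algorithm with a comparable guarantee \citep[see][]{BW02}.

\citet{BW02} gave the first such algorithms, and pointed out that their bounds charge twice for the boundaries between segments. The sharper bound of \citet{KAW12} is
\begin{equation}\label{eq:twice}
m\ln\frac nm+2k\ln\frac Tk+k\ln m+O(k).
\end{equation}
\citet{RH21} removed the second charge from $m-1$ of the $k$ switches. When segments are long and experts recur often, the boundary term dominates, and all these bounds are about $2R^*$. To our knowledge, it has remained open whether an efficient learner can pay only once. A computational obstacle was conceivable, since finding the best comparator offline is NP-hard \citep{BW02}.

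This paper shows that one payment suffices. Our contributions are as follows.
\begin{compactitem}
\item We introduce an algorithm whose regret against each expert is controlled on every union of intervals. The charge for ending an interval can be made a constant, however long the intervals are (Theorem~\ref{thm:master}).
\item Given $T$, $k$ and $m$, the algorithm uses $O(n)$ time and memory per round, and its regret is at most
\[
R^*+6K\ln\Big(1+\sqrt{B/K}\Big)\le R^*+6\sqrt{KB},\qquad\text{where } B=m\ln\frac{en}{m}
\]
(Theorem~\ref{thm:tuned}). This is $(1+o(1))R^*$ as $T/\ln n\to\infty$, uniformly in $k$ and $m$ (Corollary~\ref{cor:ratio}).
\item Without knowing $T$, $k$ or $m$, it achieves regret $R^*+O(K\ln(2+R^*/K))$ in $O(n\log t\log\log n)$ time in round $t$ (Corollary~\ref{cor:free}).
\item We show that the underlying bound for unions of intervals is nearly optimal, including its second-order term (Theorem~\ref{thm:lower}).
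\end{compactitem}
Running times count operations on real numbers, including exponentials and logarithms.

\section{Related Work}
We review the three closest lines of work, stating all bounds for the mix loss.

\subsection{Tracking Regret}
The Fixed Share algorithm of \citet{HW98} has regret $K\ln n+k\ln(T/k)+O(k)$ against sequences with $k$ switches. It is a Bayesian mixture with a Markov prior on sequences of experts \citep{Vovk99}. It pays once for each switching time, but it identifies the expert afresh in each segment. On $\cC(T,k,m)$ its bound therefore exceeds $R^*$ by $(K-m)\ln(n/m)+O(k)$.

\subsection{Tracking with Memory}
\citet{BW02} mix past posteriors into the current weights, so that an expert that was once good recovers quickly. \citet{CGLS12} analyze generalized share updates of this kind. \citet{KAW12} explain the method through \emph{specialists}, which are experts that may sleep \citep{FSSW97,CV09}. They place a two-state Markov prior on the sleeping pattern of each expert and obtain (\ref{eq:twice}) in $O(n)$ time per round. The bound of \citet{RH21}, also attained in $O(n)$ time, is $R^*+(K-m)\ln(T/k)+O(k)$. Extensions cover growing sets of experts \citep{MM17}, bounded losses and bandit feedback \citep{ZLDW19}, and multiple tasks \citep{HPT20}.

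Recently, \citet{ABH26} studied recurring comparators in online convex optimization. For exp-concave losses on a Euclidean ball, they proved a conditional separation between the information-theoretic regret and the regret of polynomial-time algorithms, even for two recurring points. Our results show that for an explicit list of experts and $T\gg\ln n$, there is no separation even in the leading constant.

\subsection{Adaptive Regret}
Adaptive regret is the regret against a fixed comparator on a single interval \citep{HS09}. \citet{AKCV16} showed that Fixed Share is optimal for it under the mix loss. Adding interval bounds over a partition chosen in hindsight gives tracking bounds \citep{AKCV16}, and gives dynamic regret bounds that need no knowledge of the amount of change \citep{ZYJZ18}. We use the same step, but first group together all the intervals that belong to one expert.

\paragraph{Discussions} Our construction borrows two further ideas. The first is the reduction of \citet{KAW12} to one sleeping pattern per expert. The second is that a trader can secure a fixed power $c<1$ of the running maximum of a price without knowing when the maximum will occur. This goes back to the martingales of \citet{AY79}, and was developed without probabilistic assumptions by \citet{Dawid11} and \citet{KV14}. In a related spirit, \citet{KR13} switch between two assets using a prior on price levels instead of times. What is new here is a two-state recursion that applies such a hedge repeatedly, and whose charges, summed over a pool, nearly equal those of Fixed Share run on that pool.

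\section{A Unified Algorithm with Memory}
This section presents one algorithm, from which all our upper bounds follow by a choice of parameters. Define
\[
x_{t,i}=\exp\big(\lh_t-\ell_{t,i}\big),\qquad R_i(S)=\sum_{t\in S}\big(\lh_t-\ell_{t,i}\big)\quad\text{for } S\subseteq[T].
\]
If $p_t$ has full support, then $\lh_t$ is finite, $x_{t,i}\in[0,\infty)$, and
\begin{equation}\label{eq:fair}
\sum_{i=1}^n p_{t,i}\,x_{t,i}=1 .
\end{equation}

\subsection{Motivation}
The algorithm of \citet{KAW12} divides the weight of expert $i$ into a sleeping part $u$ and an awake part $v$, initially $(1-1/m)/n$ and $1/(mn)$. It predicts in proportion to $v$ and multiplies $v$ by $x_{t,i}$. It then moves a fraction $\kappa=k/(T-1)$ of $v$ to $u$, and a fraction $\kappa/(m-1)$ of $u$ to $v$. The total awake weight stays equal to $1/m$.

For this algorithm the double payment really occurs. Fix $m=3$ and $k$, and let $n=T\to\infty$. Experts $3,\ldots,n$ always have loss $0$. In rounds $2,\ldots,k$, experts $1$ and $2$ take turns to have loss $-\ln(T^2/\ln T)$, and all their other losses are infinite. By induction over the first $k$ rounds, each of these two experts has $u=O(1/T)$ throughout, $v=O(1/T^2)$ when its turn comes, and $v=O(1/\ln T)$ just afterwards. Hence the mix loss is $o(1)$ in these rounds, and it is nonnegative later. The regret is at least $(2k-2-o(1))\ln T$, whereas $R^*=(k+3)\ln T+O(1)$.

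The difficulty is that only a fraction $\kappa$ of a gain is saved before the next round, however large the gain is. We will instead save weight as soon as it is gained. For $c\in(0,1)$, the weighted AM--GM inequality gives
\begin{equation}\label{eq:amgm}
U+Vx\ \ge\ \max\left\{U,\ \Big(\frac{U}{1-c}\Big)^{1-c}\Big(\frac Vc\Big)^{c}x^c\right\}\qquad\text{for all } U,V,x\ge0 .
\end{equation}
Thus a single division into a safe part $U$ and a stake $V$ covers both sleeping and staying awake, provided that we aim only for the $c$-th power of the gain. The cost of waking up is raised to the same power as the gain, so it is not inflated in the regret bound. The cost of identifying the pool is multiplied by $1/c$.

\subsection{Tempered Max-Share (TMS)}
For $c\in(0,1)$ and $q\in(0,1]$, define
\[
\omega_0(q)=1-cq,\qquad \omega_1(q)=q^c\Big(\frac{1-cq}{1-c}\Big)^{1-c},\qquad
v(U,W)=c\,W^{1/c}\Big(\frac{1-c}{U}\Big)^{(1-c)/c}.
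\]
The stake $V=v(U,W)$ is the one for which the right side of (\ref{eq:amgm}) equals $\max\{U,Wx^c\}$. The pair $(U,W)=(\omega_0(q),\omega_1(q))$ corresponds to one unit of weight, of which $cq$ is staked.

The algorithm maintains a countable family of \emph{accounts}, at least one for each expert. An account $\alpha$ consists of
\begin{compactitem}
\item an expert $i(\alpha)$ and a prior weight $\pi_\alpha>0$, where $\sum_\alpha\pi_\alpha\le1$;
\item an exponent $c_\alpha\in(0,1)$;
\item a staying rate $a_\alpha$ and waking rates $b_{\alpha,1},b_{\alpha,2},\ldots$, where $0<b_{\alpha,t}\le a_\alpha\le1$.
\end{compactitem}
The functions $\omega_0$, $\omega_1$ and $v$ are evaluated with the exponent of the account at hand, and we omit $\alpha$ when it is clear. Each account stores two positive numbers $U$ and $W$, which are the values of the best sleeping patterns that are currently asleep and awake, respectively. Algorithm~\ref{alg} gives the procedure.

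\begin{algorithm}[t]
\caption{Tempered Max-Share (TMS)}\label{alg}
\begin{algorithmic}[1]
\STATE For each account, set $U_1=\omega_0(b_1)$ and $W_1=\omega_1(b_1)$
\FOR{$t=1,2,\ldots$}
\STATE For each account, compute the stake $V_t=v(U_t,W_t)$
\STATE Predict with $p_{t,i}\propto\sum_{\alpha:\,i(\alpha)=i}\pi_\alpha V_{\alpha,t}$ and observe $\ell_t$
\STATE For each account, let $x_t=x_{t,i(\alpha)}$ and set
\[
\begin{split}
U_{t+1}&=\max\big\{U_t\,\omega_0(b_{t+1}),\ W_t\,x_t^c\,\omega_0(a)\big\},\\
W_{t+1}&=\max\big\{U_t\,\omega_1(b_{t+1}),\ W_t\,x_t^c\,\omega_1(a)\big\}
\end{split}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
The central fact is that the update never needs more weight than the account owns.
\begin{lemma}\label{lem:step}
Every account satisfies $U_1+V_1=1$ and, for all $t\ge1$,
\[
\max\{U_t,\,W_tx_t^c\}\le U_t+V_tx_t,\qquad U_{t+1}+V_{t+1}\le U_t+V_tx_t .
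\]
\end{lemma}

Define the charges $\gamma_\sigma(q)=-\frac1c\ln\omega_\sigma(q)$ for $\sigma\in\{0,1\}$, that is,
\[
\gamma_0(q)=\frac1c\ln\frac1{1-cq},\qquad \gamma_1(q)=\ln\frac1q-\frac{1-c}{c}\ln\frac{1-cq}{1-c}.
\]
For $S\subseteq[T]$, let $\sigma_t=\ind\{t\in S\}$. Let $q_t=a$ if $t-1\in S$, and $q_t=b_t$ otherwise. The charge of $S$ in account $\alpha$ is
\[
\Gamma_\alpha(S)=\sum_{t=1}^T\gamma_{\sigma_t}(q_t).
\]
\begin{thm}\label{thm:master}
For every $T$, every loss sequence, and every choice of sets $S_\alpha\subseteq[T]$, Algorithm~\ref{alg} satisfies
\[
\sum_\alpha\pi_\alpha\exp\Big(c_\alpha\big(R_{i(\alpha)}(S_\alpha)-\Gamma_\alpha(S_\alpha)\big)\Big)\le1 .
\]
In particular, $R_{i(\alpha)}(S)\le\Gamma_\alpha(S)+c_\alpha^{-1}\ln(1/\pi_\alpha)$ for all $\alpha$ and $S$.
\end{thm}

Table~\ref{tab} shows the role of the exponent.
\begin{compactitem}
\item As $c\to1$, the charges become the code lengths of a two-state Markov chain, as in \citet{KAW12}. For $a\approx1-k/T$, ending an interval costs about $\ln(T/k)$.
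\item For fixed $c<1$, ending an interval costs at most $\frac1c\ln\frac1{1-c}$ for every $a$, while starting one still costs at most $\ln(1/b)$.
\end{compactitem}

\begin{table}[t]
\centering
\caption{Charge for one round, for a waking rate $b$ and a staying rate $a<1$}\label{tab}
\medskip
\begin{tabular}{llll}
Transition & Charge & Limit as $c\to1$ & Limit as $c\to0$\\ \hline
asleep to asleep & $\gamma_0(b)$ & $-\ln(1-b)$ & $b$\\
asleep to awake & $\gamma_1(b)$ & $-\ln b$ & $-\ln b-(1-b)$\\
awake to awake & $\gamma_1(a)$ & $-\ln a$ & $-\ln a-(1-a)$\\
awake to asleep & $\gamma_0(a)$ & $-\ln(1-a)$ & $a$
\end{tabular}
\end{table}

\section{From Intervals to Tracking}
We first turn Theorem~\ref{thm:master} into a bound for a pool of experts. We then treat known and unknown parameters in turn, and finish with a lower bound.

\subsection{Interval-to-Tracking Conversion}
If a sequence $i_1,\ldots,i_T$ takes values in a pool $P$ and $S_i=\{t:i_t=i\}$, then
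\begin{equation}\label{eq:split}
\Reg(i_1,\ldots,i_T)=\sum_{i\in P}R_i(S_i).
\end{equation}
The next theorem bounds such sums. The sets in it need not be disjoint or cover $[T]$.
\begin{thm}\label{thm:convert}
Let $P$ be any nonempty set of experts. For each $i\in P$, choose a set $S_i\subseteq[T]$ and an account $\alpha_i$ of expert $i$, and let $\bar c=\max_{i\in P}c_{\alpha_i}$. Then
\[
\sum_{i\in P}R_i(S_i)\le\sum_{i\in P}\Big(\Gamma_{\alpha_i}(S_i)+\frac1{c_{\alpha_i}}\ln\frac1{\pi_{\alpha_i}}\Big)-\frac{|P|\ln|P|}{\bar c}.
\]
\end{thm}
The accounts are chosen only in the analysis, so they may depend on the comparator.

\subsection{Known Parameters}
Let $h$ be the binary entropy function in nats, recall that $B=m\ln(en/m)$, and set
\[
\kappa=\min\Big\{\frac{k}{T-1},\,1-\frac1m\Big\},\qquad
F=\ln m+(T-1)\big(h(\kappa)+\kappa\ln(m-1)\big).
\]
The quantity $F$ is the regret bound of Fixed Share when the pool is revealed in advance. The following lemma collects what we need about the minimax regret. Its first assertion is standard.
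\begin{lemma}\label{lem:minimax}
The minimax regret against $\cC(T,k,m)$ is $R^*=\ln|\cC(T,k,m)|$. Furthermore,
\begin{compactenum}[(i)]
\item $R^*\ge F+m\ln(n/m)-m-\ln(4k)$;
\item $R^*\ge m\ln(n/m)+k\ln(T/K)+K\ln m-2K$;
\item $R^*\ge\max\{K\ln m,\ \frac K2\ln(T/K),\ B/3\}$.
\end{compactenum}
\end{lemma}

We give each expert one account, with a common exponent $c$ and
\begin{equation}\label{eq:tuning}
\pi=\frac1n,\qquad a=1-\kappa,\qquad b_1=\frac1m,\qquad b_t=b:=\frac{\kappa}{m-1}\quad(t\ge2).
\end{equation}
These rates are admissible because $b\le1/m\le a$. The algorithm then uses $O(n)$ time and memory per round.
\begin{thm}\label{thm:tuned}
For every $c\in(0,1)$, every loss sequence, and every $(i_1,\ldots,i_T)\in\cC(T,k,m)$, Algorithm~\ref{alg} with the parameters (\ref{eq:tuning}) satisfies
\begin{equation}\label{eq:anyc}
\Reg(i_1,\ldots,i_T)\le F+\frac mc\ln\frac nm+K\ln\frac1{1-c}.
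\end{equation}
If $c$ is chosen so that $c/(1-c)=\sqrt{B/K}+B/K$, then
\begin{equation}\label{eq:main}
\Reg(i_1,\ldots,i_T)\le R^*+6K\ln\Big(1+\sqrt{B/K}\Big)\le R^*+6\sqrt{KB}.
\end{equation}
\end{thm}
The excess in (\ref{eq:main}) does not depend on $T$. When $k\gg B$, the excess per switch tends to zero, so even the $O(k)$ term in (\ref{eq:minimax}) is matched. For comparison, the excess per switch in that regime is $\ln(T/k)+O(1)$ in (\ref{eq:twice}), and it is about $\ln(n/m)$ for Fixed Share. When $K$ is very close to $m$, experts hardly recur, and Fixed Share or the algorithm of \citet{RH21} can have a smaller excess. A Bayesian mixture with either of them gives the better of the two bounds at a cost of $\ln2$.

\begin{cor}\label{cor:ratio}
Let $\delta=\ln(en)/T$. As $\delta\to0$, the worst-case regret of the tuned algorithm is at most
\[
\Big(1+O\Big(\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\Big)\Big)R^*,
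\]
where the implied constant is absolute. In particular, the convergence is uniform in $k$ and $m$.
\end{cor}

\subsection{Unknown Parameters}
Let $L=\lceil\log_2(1+\ln n)\rceil$. We give each expert one account for every $j\ge1$ and $l\in\{0,\ldots,L\}$, with
\begin{equation}\label{eq:free}
\pi=\frac{1}{n\,j(j+1)\,2^{l+1}},\qquad \frac{c}{1-c}=1+\frac{\ln n}{2^l},\qquad a=1,\qquad b_t=\max\Big\{2^{-j},\frac1{(t+1)^2}\Big\}.
\end{equation}
For a fixed expert and a fixed $l$, all accounts with $j\ge J_t:=\lceil2\log_2(t+1)\rceil$ have the same state in round $t$. They can be stored as one account, using $\sum_{j\ge J}\frac1{j(j+1)}=\frac1J$. Hence round $t$ takes $O(nLJ_t)$ time and memory.

\begin{thm}\label{thm:free}
Run Algorithm~\ref{alg} with the parameters (\ref{eq:free}). Fix any $T$ and any nonempty set $P$ of experts. For $i\in P$, let $S_i\subseteq[T]$ be a union of at most $r_i$ intervals, where $1\le r_i\le T$, and let $r_i'=r_i-\ind\{1\in S_i\}$. Then
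\[
\sum_{i\in P}R_i(S_i)\le|P|\ln\frac n{|P|}+\sum_{i\in P}\Big(r_i'\ln\frac T{r_i}+r_i\ln\Big(1+\frac{\ln n}{r_i}\Big)+12r_i+4\ln\log_2\frac{4T}{r_i}\Big).
\]
For a single expert $i$ and a union $S$ of at most $r$ intervals, where $1\le r\le T$,
\begin{equation}\label{eq:single}
R_i(S)\le\ln n+r\ln\frac Tr+(r-1)\ln\Big(1+\frac{\ln n}{r}\Big)+12r+4\ln\log_2\frac{4T}{r}.
\end{equation}
\end{thm}
Describing $r$ intervals takes about $2r\ln(T/r)$ nats, and (\ref{eq:single}) pays for only half of this description. Combining the theorem with (\ref{eq:split}) gives the following tracking bound.

\begin{cor}\label{cor:free}
Consider any $T$ and any sequence with exactly $k\ge1$ switches and exactly $m$ distinct experts. Suppose that expert $i$ is used in $r_i$ segments, and let $H=\sum_{i:r_i>0}\frac{r_i}K\ln\frac K{r_i}\le\ln m$. Algorithm~\ref{alg} with the parameters (\ref{eq:free}) satisfies
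\[
\begin{split}
\Reg(i_1,\ldots,i_T)&\le m\ln\frac nm+k\ln\frac TK+KH+K\Big(\ln\Big(1+\frac{m\ln n}{K}\Big)+12+4\ln\log_2\frac{4mT}{K}\Big)\\
&\le R^*+O\Big(K\ln\Big(2+\frac{R^*}{K}\Big)\Big).
\end{split}
\]
\end{cor}
By Lemma~\ref{lem:minimax}(iii), this is $(1+o(1))R^*$ whenever $T/k\to\infty$ or $m\to\infty$. The first line is smaller still when some experts in the pool are used much more often than others.

\subsection{A Lower Bound for Unions of Intervals}
The third term of (\ref{eq:single}) comes from tempering. The next theorem shows that a guarantee for unions of intervals cannot avoid it, whatever the running time.
\begin{thm}\label{thm:lower}
Let $r\ge1$ and $\nu=\log_2((n-1)/T)$, and suppose that $12r\le\nu\le\frac18\lfloor T/r\rfloor$. For every learner, there are a loss sequence, an expert $i$, and a union $S\subseteq[T]$ of $r$ intervals such that
\[
R_i(S)\ge\ln\frac{n-1}{T}+r\ln\frac Tr+(r-1)\ln\frac{\nu}{3r}-7r .
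\]
\end{thm}
If in addition $n>T^2$, then $\nu=\Theta(\ln n)$, and this matches (\ref{eq:single}) up to an additive $O(r+\ln T)$.

\section{Analysis}
This section proves the theorems and corollaries. The two lemmas are proved in the appendix. We will use the fact that
\begin{equation}\label{eq:mono}
\frac{\omega_1(q)}{\omega_0(q)}=(1-c)^{c-1}\Big(\frac q{1-cq}\Big)^c\quad\text{is increasing in } q .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:master}}
We first show by induction that $\Phi_t:=\sum_\alpha\pi_\alpha(U_{\alpha,t}+V_{\alpha,t})\le1$. For $t=1$ this follows from Lemma~\ref{lem:step}. Suppose that it holds in round $t$. Then $\sum_\alpha\pi_\alpha V_{\alpha,t}$ is finite and all stakes are positive, so $p_t$ is well defined and has full support. By the definition of $p_t$ and (\ref{eq:fair}),
\[
\sum_\alpha\pi_\alpha V_{\alpha,t}\,x_{t,i(\alpha)}=\sum_\alpha\pi_\alpha V_{\alpha,t}.
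\]
Together with Lemma~\ref{lem:step}, this gives
\begin{equation}\label{eq:conserve}
\Phi_{t+1}\le\sum_\alpha\pi_\alpha\big(U_{\alpha,t}+V_{\alpha,t}\,x_{t,i(\alpha)}\big)=\Phi_t\le1 .
\end{equation}

Next, fix an account and a set $S$, and let
\[
A_t=\prod_{s\le t}\omega_{\sigma_s}(q_s)\prod_{s<t,\ s\in S}x_s^c .
\]
We claim that $A_t\le U_t$ if $t\notin S$, and $A_t\le W_t$ if $t\in S$. For $t=1$ there is equality. If the claim holds for $t$, then
\[
A_{t+1}\le\begin{cases}U_t\,\omega_{\sigma_{t+1}}(b_{t+1}),&t\notin S,\\ W_t\,x_t^c\,\omega_{\sigma_{t+1}}(a),&t\in S.\end{cases}
\]
These are the two terms of the maximum that defines $U_{t+1}$ when $\sigma_{t+1}=0$, and $W_{t+1}$ when $\sigma_{t+1}=1$. This proves the claim. By Lemma~\ref{lem:step},
\[
\exp\big(c(R_{i(\alpha)}(S)-\Gamma_\alpha(S))\big)=\prod_{t\le T}\omega_{\sigma_t}(q_t)\prod_{t\in S}x_t^c\le\max\{U_T,W_Tx_T^c\}\le U_T+V_Tx_T .
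\]
We multiply by $\pi_\alpha$, sum over the accounts, and apply (\ref{eq:conserve}) with $t=T$.

\subsection{Proof of Theorem~\ref{thm:convert}}
We may assume that every $R_i(S_i)$ is finite, since otherwise the left side is $-\infty$. Let
\[
\zeta_i=\pi_{\alpha_i}\exp\big(c_{\alpha_i}(R_i(S_i)-\Gamma_{\alpha_i}(S_i))\big),
\quad\text{so that}\quad
R_i(S_i)=\Gamma_{\alpha_i}(S_i)+\frac1{c_{\alpha_i}}\ln\frac1{\pi_{\alpha_i}}+\frac{\ln\zeta_i}{c_{\alpha_i}} .
\]
Theorem~\ref{thm:master} gives $\sum_{i\in P}\zeta_i\le1$. Hence each $\ln\zeta_i$ is nonpositive, and the AM--GM inequality yields
\[
\sum_{i\in P}\frac{\ln\zeta_i}{c_{\alpha_i}}\le\frac1{\bar c}\sum_{i\in P}\ln\zeta_i\le-\frac{|P|\ln|P|}{\bar c}.
\]

\subsection{Proof of Theorem~\ref{thm:tuned}}
We begin by computing the average charge at rate $q$. Let $\varphi(s)=(1-s)\ln(1-s)$, which equals $-s+\sum_{j\ge1}\frac{s^{j+1}}{j(j+1)}$ on $[0,1)$. The definitions of $\gamma_0$ and $\gamma_1$ give
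\begin{equation}\label{eq:avg}
q\gamma_1(q)+(1-q)\gamma_0(q)=q\ln\frac1q+\varepsilon(q),
\end{equation}
where
\[
\varepsilon(q)=\frac{q\varphi(c)-\varphi(cq)}{c}=\sum_{j\ge1}\frac{c^j\,q(1-q^j)}{j(j+1)} .
\]
Let $\lambda_1=\sum_{j\ge1}\frac{c^j}{j(j+1)}$ and $\lambda_2=\sum_{j\ge1}\frac{c^j}{j+1}$. Since $q(1-q^j)\le\min\{q,\,j(1-q)\}$, we have
\begin{equation}\label{eq:eps}
\varepsilon(q)\le q\lambda_1,\qquad\varepsilon(q)\le(1-q)\lambda_2,\qquad\lambda_1+\lambda_2=\sum_{j\ge1}\frac{c^j}{j}=\ln\frac1{1-c}.
\end{equation}

Let $P$ be a set of exactly $m$ experts that contains $i_1,\ldots,i_T$, and let $S_i=\{t:i_t=i\}$, which may be empty. We add up the charges of these $m$ sets round by round. In round $1$, one expert is awake and $m-1$ are asleep. By (\ref{eq:avg}) and (\ref{eq:eps}), their total charge is
\[
\gamma_1(1/m)+(m-1)\gamma_0(1/m)=\ln m+m\,\varepsilon(1/m)\le\ln m+\lambda_1 .
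\]
In a later round, the total charge is $g_0$ if the sequence does not switch and $g_1$ if it does, where
\[
g_0=\gamma_1(a)+(m-1)\gamma_0(b),\qquad g_1=\gamma_0(a)+\gamma_1(b)+(m-2)\gamma_0(b).
\]
By (\ref{eq:mono}), the function $\gamma_1-\gamma_0$ is decreasing. Hence $g_1\ge g_0$, with equality if $a=b$. Either $\kappa=k/(T-1)$, and there are at most $\kappa(T-1)$ switches, or $\kappa=1-1/m$, and $a=b$. In both cases, rounds $2,\ldots,T$ contribute at most $(T-1)((1-\kappa)g_0+\kappa g_1)$. Using $1-a=\kappa=(m-1)b$, and then (\ref{eq:avg}) and (\ref{eq:eps}), we obtain
\[
\begin{split}
(1-\kappa)g_0+\kappa g_1&=\big(a\gamma_1(a)+(1-a)\gamma_0(a)\big)+(m-1)\big(b\gamma_1(b)+(1-b)\gamma_0(b)\big)\\
&\le a\ln\frac1a+\kappa\lambda_2+\kappa\ln\frac1b+\kappa\lambda_1\\
&=h(\kappa)+\kappa\ln(m-1)+\kappa\ln\frac1{1-c}.
\end{split}
\]
Since $\kappa(T-1)\le k$ and $\lambda_1\le\ln\frac1{1-c}$, the sum of all charges is at most $F+K\ln\frac1{1-c}$. Theorem~\ref{thm:convert} and (\ref{eq:split}) now give (\ref{eq:anyc}).

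To prove (\ref{eq:main}), let $z=B/K$, $y=c/(1-c)=\sqrt z+z$, and $E=K\ln(1+\sqrt z)$. Then $1/c=1+1/y$ and $1/(1-c)=1+y$. Moreover,
\[
\frac my\ln\frac nm\le\frac By=\frac{K\sqrt z}{1+\sqrt z}\le E,\qquad K\ln(1+y)\le K\ln\big((1+\sqrt z)^2\big)=2E .
\]
By (\ref{eq:anyc}) and Lemma~\ref{lem:minimax}(i), the regret is at most $R^*+3E+m+\ln(4k)$.

It remains to absorb the last two terms. We have $B\ge m$, $m\le K$, and $\ln(1+s)\ge s\ln2$ on $[0,1]$. Therefore
\[
E\ge K\ln\big(1+\sqrt{m/K}\big)\ge\sqrt{mK}\,\ln2 .
\]
It follows that $m\le\sqrt{mK}\le1.45E$ and $\ln(4k)\le\frac4e\sqrt k\le\frac4e\sqrt{mK/2}\le1.51E$. Thus the regret is at most $R^*+6E$. Finally, $E\le K\sqrt z=\sqrt{KB}$.

\subsection{Proof of Corollary~\ref{cor:ratio}}
Let $\Lambda=R^*/K$ and $z=B/K$. By (\ref{eq:main}), the ratio of the regret to $R^*$ is at most $1+6\ln(1+\sqrt z)/\Lambda$. Lemma~\ref{lem:minimax}(iii) gives
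\begin{equation}\label{eq:lambda}
\Lambda\ge\ln m\ge\ln2,\qquad z\le3\Lambda,\qquad \frac{mT}{K}\le e^{3\Lambda}.
\end{equation}
We distinguish two cases. If $\Lambda\le\frac16\ln(1/\delta)$, then $z\le\delta\,mT/K\le\sqrt\delta$, and the ratio is at most $1+6\delta^{1/4}/\ln2$. Otherwise, we bound the ratio by $1+6\ln(1+\sqrt{3\Lambda})/\Lambda$. This expression decreases in $\Lambda$, so it is at most its value at $\Lambda=\frac16\ln(1/\delta)$. Both cases give the stated bound.

\subsection{Proof of Theorem~\ref{thm:free}}
Fix $i\in P$, and write $S$, $r$, $r'$ for $S_i$, $r_i$, $r_i'$. We choose the account of expert $i$ with
\[
j=\lfloor\log_2(T/r)\rfloor+1,\qquad l=\min\{L,\lceil\log_2r\rceil\}.
\]
Then $T/r<2^j\le2T/r$ and $2^l\le2r$. Let $y=c/(1-c)=1+2^{-l}\ln n$. If $l=\lceil\log_2r\rceil$, then $y\le1+(\ln n)/r$, and if $l=L$, then $y\le2$. In either case,
\[
y\ge1,\qquad\frac{\ln n}{y}\le2^l\le2r,\qquad1+y\le3\Big(1+\frac{\ln n}r\Big).
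\]
Since $1/c=1+1/y\le2$ and $2\ln(4r)\le3r$, the prior term satisfies
\begin{equation}\label{eq:prior}
\frac1c\ln\frac1\pi\le\ln n+2r+2\ln(4r)+4\ln(j+1)\le\ln n+5r+4\ln\log_2\frac{4T}r .
\end{equation}

We bound the charge of $S$ separately for the four kinds of transition.
\begin{compactitem}
\item \emph{Awake to awake.} The charge is $\gamma_1(1)=0$.
\item \emph{Asleep to awake.} The charge is $\gamma_1(b_t)\le\ln(1/b_t)$. This is at most $\ln4$ in round $1$, and at most $\ln(2T/r)$ in every round. At most $r'$ intervals start after round $1$, so the total is at most $r'\ln(T/r)+r\ln4\le r'\ln(T/r)+1.4r$.
\item \emph{Asleep to asleep.} By concavity, $\ln(1-cb_t)\ge c\ln(1-b_t)$. As $b_t\le1/2$, the charge is at most $-\ln(1-b_t)\le2b_t$. The total is at most $2T2^{-j}+2\sum_{t\ge1}(t+1)^{-2}\le2r+1.3\le3.3r$.
\item \emph{Awake to asleep.} There are at most $r$ such rounds, each with charge
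\[
\gamma_0(1)=\Big(1+\frac1y\Big)\ln(1+y)\le\ln(1+y)+1\le\ln\Big(1+\frac{\ln n}r\Big)+2.1 .
\]
\end{compactitem}
We add these bounds to (\ref{eq:prior}) and note that $5+1.4+3.3+2.1\le12$. The first assertion then follows from Theorem~\ref{thm:convert}, because $\bar c\le1$.

For (\ref{eq:single}), we may assume that $S$ is nonempty. We keep the same account and apply Theorem~\ref{thm:master} at the horizon $\max S$. The bounds above remain valid, and there are now at most $r-1$ transitions from awake to asleep.

\subsection{Proof of Corollary~\ref{cor:free}}
We apply Theorem~\ref{thm:free} to (\ref{eq:split}), where $P$ is the set of experts in the sequence and $\sum_{i\in P}r_i=K$. Since $r_{i_1}\le K$,
\[
\sum_{i\in P}r_i'\ln\frac T{r_i}=K\ln\frac TK+KH-\ln\frac T{r_{i_1}}\le k\ln\frac TK+KH .
\]
Jensen's inequality with weights $r_i/K$ gives
\[
\sum_{i\in P}r_i\ln\Big(1+\frac{\ln n}{r_i}\Big)\le K\ln\Big(1+\frac{m\ln n}K\Big)
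\]
and
\[
\sum_{i\in P}\ln\log_2\frac{4T}{r_i}\le\sum_{i\in P}r_i\ln\log_2\frac{4T}{r_i}\le K\ln\log_2\frac{4mT}K .
\]
This proves the first inequality. By Lemma~\ref{lem:minimax}(ii), its first three terms sum to at most $R^*+2K$. By Lemma~\ref{lem:minimax}(iii), we have $m\ln n\le B+K\ln m\le4R^*$ and, as in (\ref{eq:lambda}), $\ln(mT/K)\le3R^*/K$. The second inequality follows.

\subsection{Proof of Theorem~\ref{thm:lower}}
We draw the values $\xi_{t,i}=e^{-\ell_{t,i}}$ at random. Let $\xi_{t,n}=1$ for all $t$. For $i<n$, let the $\xi_{t,i}$ be independent and equal to $2$ (a success) or $0$ (a failure) with probability $1/2$ each. Fix $r$ disjoint blocks of $D=\lfloor T/r\rfloor$ consecutive rounds, and set
\[
d=\lceil\log_2(2D)\rceil,\qquad G=\lfloor\nu\rfloor-6r+\Big\lfloor(r-1)\log_2\frac\nu{3r}\Big\rfloor .
\]
The assumptions imply $\nu/3\le G\le2\nu\le D/4$ and $D\ge96$. In particular, $d+1\le D/4$.

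For an expert $i<n$, say that a block has \emph{type} $g$ if it contains exactly one maximal run of at least $d$ successes, and this run has length $d+g$. Let $0\le g\le G$. A run of length $d+g$ with a failure on each side can be placed in $D-d-g-1\ge D/2$ positions. For each position, the rest of the block has no $d$ consecutive successes with probability at least $1-D2^{-d}\ge1/2$. The resulting events are disjoint, so type $g$ has probability at least
\[
\frac D2\cdot2^{-d-g-2}\cdot\frac12\ge2^{-g-6}.
\]
Call expert $i$ \emph{good} if its $r$ blocks have types that sum to $G$. In that case let $S_i$ be the union of its $r$ long runs, so that $|S_i|=rd+G$. There are $\binom{G+r-1}{r-1}\ge(G/r)^{r-1}$ possible vectors of types. Hence
\[
\Pr(i\text{ is good})\ge\Big(\frac\nu{3r}\Big)^{r-1}2^{-G-6r}\ge2^{-\nu}=\frac T{n-1},
\]
and the expected number of good experts is at least $T$.

We next bound what the learner gains on these sets. Let $\rho_t=e^{-\lh_t}$, so that $\rho_t-1=\sum_{j<n}p_{t,j}(\xi_{t,j}-1)$. For $j\ne i$, the variable $\xi_{t,j}-1$ has mean zero and is independent of the pair formed by $p_t$ and the whole sequence of expert $i$. Therefore
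\[
\mathbb E\Big[\sum_{i\text{ good}}\ \sum_{t\in S_i}(\rho_t-1)\Big]=\mathbb E\Big[\sum_{i\text{ good}}\ \sum_{t\in S_i}p_{t,i}\Big]\le T\le\mathbb E\Big[\sum_{i\text{ good}}1\Big].
\]
So in some outcome there is a good expert $i$ with $\sum_{t\in S_i}(\rho_t-1)\le1$. Since $\lh_t\ge1-\rho_t$ and $2^d\ge2D\ge T/r$, this expert satisfies
\[
R_i(S_i)\ge(rd+G)\ln2-1\ge r\ln\frac Tr+\nu\ln2+(r-1)\ln\frac\nu{3r}-(6r+2)\ln2-1 .
\]
The theorem follows because $(6r+2)\ln2+1\le7r$.

\section{Conclusions and Future Work}
We have shown that an efficient learner need not pay twice for the switching times when it tracks a small set of experts. Two numbers per expert suffice to come within $O(\sqrt{km\ln(en/m)})$ of the exact minimax regret. With logarithmically many accounts per expert, the optimal leading constant is attained for long segments or large pools without any tuning.

Two questions remain. First, we do not know whether the lower-order term in (\ref{eq:main}) is necessary for polynomial-time learners. Theorem~\ref{thm:lower} concerns guarantees for one expert at a time, so it does not exclude an algorithm that exploits the fact that the sets $S_i$ partition the rounds. Second, our upper bounds transfer to all mixable losses, but their optimality is established only for the mix loss. The sharp constant for a particular loss, such as the square loss, may be smaller.

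\appendix
\section{Proof of Lemma~\ref{lem:step}}
Let $\Psi(U,W)=U+v(U,W)$. This function is positively homogeneous of degree one. Direct substitution gives $v(\omega_0(q),\omega_1(q))=cq$, and hence
\begin{equation}\label{eq:unit}
\Psi\big(s\,\omega_0(q),\,s\,\omega_1(q)\big)=s\qquad\text{for all } s>0,\ q\in(0,1].
\end{equation}
In particular, $U_1+V_1=1$.

Write $U,W,V,b$ for $U_t,W_t,V_t,b_{t+1}$. The definition of $v$ means that $W=(U/(1-c))^{1-c}(V/c)^c$. Thus (\ref{eq:amgm}) reads
\begin{equation}\label{eq:hedge}
\max\{U,Wx^c\}\le U+Vx\qquad\text{for all } x\ge0,
\end{equation}
which is the first inequality of the lemma.

For the second, let $f(x)$ be the value of $\Psi(U_{t+1},W_{t+1})$ when $x_t=x$. Define $x_-,x_+>0$ by
\[
Wx_-^c=U\,\frac{\omega_1(b)}{\omega_1(a)},\qquad Wx_+^c=U\,\frac{\omega_0(b)}{\omega_0(a)} .
\]
Since $b\le a$, (\ref{eq:mono}) gives $x_-\le x_+$. We check $f(x)\le U+Vx$ on three ranges.
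\begin{compactitem}
\item If $x\le x_-$, both maxima in the update are attained by their first terms. By (\ref{eq:unit}), $f(x)=U$, and (\ref{eq:hedge}) applies.
\item If $x\ge x_+$, both maxima are attained by their second terms. By (\ref{eq:unit}), $f(x)=Wx^c$, and (\ref{eq:hedge}) applies.
\item If $x_-\le x\le x_+$, then $U_{t+1}=U\omega_0(b)$ does not depend on $x$, and $W_{t+1}^{1/c}=(W\omega_1(a))^{1/c}\,x$. So $f$ is affine on this interval. The inequality holds at both endpoints by the previous cases, and therefore holds between them.
\end{compactitem}

\section{Proof of Lemma~\ref{lem:minimax}}
Write $\cC=\cC(T,k,m)$. The Bayesian mixture with the uniform prior on $\cC$ has cumulative mix loss $-\ln\big(|\cC|^{-1}\sum_{\cC}\exp(-\sum_t\ell_{t,i_t})\big)$, so its regret is at most $\ln|\cC|$ against every sequence with finite loss. Conversely, associate with each sequence in $[n]^T$ the losses that are $0$ for $i_t$ and infinite for all other experts. The products $\prod_tp_{t,i_t}$ produced by any learner sum to one over $[n]^T$. Some sequence in $\cC$ therefore has a product of at most $1/|\cC|$, and the regret against it is at least $\ln|\cC|$.

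For $m-1\le j\le k$, we count the sequences with exactly $j$ switches whose first $m$ segments use distinct experts, and whose later segments reuse those experts. Using $\binom nm\ge(n/m)^m$ and $m!\ge(m/e)^m$, we get
\begin{equation}\label{eq:count}
|\cC|\ge\binom nm\,m!\,\binom{T-1}j(m-1)^{j+1-m}\ge\Big(\frac nm\Big)^me^{-m}\cdot m\,(m-1)^j\binom{T-1}j .
\end{equation}

For (i), take $j=\lfloor T\kappa\rfloor$. If $\kappa=k/(T-1)$, then $j=k$. If $\kappa=1-1/m$, then $j\ge m-1$ because $T\ge m$, and $j\le k$ because $T\kappa<k+1$. The value $j$ is a mode of the binomial distribution with parameters $T-1$ and $\kappa$. That distribution has mean at most $k$, so by Markov's inequality it puts mass at least $1/2$ on $\{0,\ldots,2k-1\}$. Its mode thus has probability at least $1/(4k)$. With $a=1-\kappa$ and $b=\kappa/(m-1)$, this gives
\[
m\,(m-1)^j\binom{T-1}j\ge\frac{m\,b^{-j}a^{-(T-1-j)}}{4k}=\frac{e^F}{4k},
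\]
where the equality holds because either $j=\kappa(T-1)$ or $a=b$. Substituting into (\ref{eq:count}) proves (i).

For (ii), take $j=k$ in (\ref{eq:count}), and use $m-1\ge m/2$, $\binom{T-1}k\ge(T/K)^k$, and $m+k\ln2\le2K$. Together with $|\cC|\le\binom nm\binom{T-1}km^K$, this also verifies the expansion in (\ref{eq:minimax}).

For (iii), note that $\cC$ contains the $m^K$ sequences that are arbitrary within a fixed pool for $K$ rounds and do not switch afterwards. Next, $|\cC|\ge\binom{T-1}k\ge(T/K)^{K/2}$. Finally, $|\cC|\ge\binom nm m!\ge(n/m)^m2^{m/2}\ge e^{B/3}$.

\end{document}
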